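# The Smallest Sample Size for Sequential Detection of Multiple Side Effects under Unknown Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the sequential monitoring of $d$ binary side effects whose joint distribution is unknown. For $d=2$, Wang and Boukai (2024b) gave a curtailed test with error probabilities at most $(\alpha,\beta)$ for every correlation. We determine exactly, for all $d$, all design rates and all $(\alpha,\beta)$, the smallest maximal sample size at which this guarantee is possible, and we construct a test attaining it. The answer is the Neyman–Pearson sample size of one multinomial experiment, read off from the concave hull of the design rates. The same experiment gives the exact minimax solution for arbitrary costs of delay and of wrong decisions. For local alternatives, the new test reduces the sample size by a factor that can approach $d$, in addition to removing the Bonferroni correction. We also determine the optimal local Average Sample Numbers (ASN). When any single elevated side effect must be detected, we find the smallest sample size to within two patients for all small $\alpha$.

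**Keywords:** Curtailed sequential test; ASN; unknown dependence; least favorable distribution; Blackwell supremum.

## 1 Introduction

Wang and Boukai (2024a) proposed a curtailed sequential test for detecting one side effect of a treatment, such as a vaccine. Wang and Boukai (2024b) extended it to two correlated side effects. They design a binomial test of level $\alpha/2$ and power $1-\beta$ for each side effect. Sampling stops when a count exceeds its critical value or the smaller sample size, $N^*$, is reached. Their Theorem 1 states that, for every correlation, the Type I error is at most $\alpha$, and the Type II error is at most $\beta$ when both rates are elevated. It gives no lower bound, and so leaves open how many patients this guarantee requires.

Sequential and two-stage designs for bivariate binary responses go back to Conaway and Petroni (1995) and Bryant and Day (1995). Ristl et al. (2018) optimize conditional exact tests for several binary endpoints numerically. For multiple data streams, Bharti, Pal and Sulam (2026) bound the stopping times of tests of a global null. Liu and Song (2026) and Dubey and Huo (2026) prove asymptotic sample size optimality for independent streams as the error levels vanish.

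Exact minimax results at a fixed sample size usually follow Huber and Strassen (1973), and need one likelihood ratio statistic that is stochastically ordered over both hypotheses. See Fauß, Zoubir and Poor (2021), Gül (2026), and Vera-Sigüenza and Esposito (2026). Example 1 below shows that our problem has no such statistic in general. Fauß, Zoubir and Poor (2020) describe minimax sequential tests implicitly, through a dynamic program with state-dependent least favorable distributions.

The closest work is that of de Oliveira, Ishii and Lin (2026), who study a single decision based on one signal from each of several arbitrarily correlated sources. With two states, they show that the worst joint experiment is the Blackwell supremum of the sources, whose convex hull description is due to Bertschinger and Rauh (2014). They attain its value by assigning each comparison between adjacent actions to one source. Our Lemmas 1 and 2 are versions of these two ideas. We apply them patient by patient to a conditional rejection probability, a device familiar from adaptive trials (Müller and Schäfer, 2004). For a single binary decision with a fixed prior, their optimal rule uses only the best source. With repeated sampling, that restriction can cost a factor of nearly $d$.

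To state the problem, let $X_n=(X_{n,1},\dots,X_{n,d})\in\{0,1\}^d$ record the side effects of patient $n$. The vectors are i.i.d. with an arbitrary law $P$, whose marginal rates are $\theta=(\theta_1,\dots,\theta_d)$. Given $0<\theta_j^0<\theta_j^1<1$, we test

$$H_0:\ \theta_j\le\theta_j^0\ \text{ for all } j\qquad\text{against}\qquad H_1:\ \theta_j>\theta_j^0\ \text{ for some } j,$$

with the power requirement imposed at the design rates $\theta^1$.

In Section 2 we construct the test and prove its exact optimality. Section 3 treats the ASN and general losses. Section 4 treats alternatives in which only some rates are elevated. In Section 5 we quantify the gain in the local framework of Wang and Boukai. Examples and a discussion follow, and the lemmas are proved in Section 8.

## 2 The Optimal Multivariate Sequential Test

With inequalities read coordinatewise, let

$$\mathcal P_0=\{P:\theta\le\theta^0\},\qquad \mathcal P_1=\{P:\theta\ge\theta^1\}.$$

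A test consists of a stopping time $M$ and a decision $D$, where $D=1$ means rejection. Both may use independent randomization. The test has *horizon* $N$ if $M\le N$. Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. An *$(\alpha,\beta)$-test* satisfies $P(D=1)\le\alpha$ on $\mathcal P_0$ and $P(D=0)\le\beta$ on $\mathcal P_1$.

Let $N_j(a,\beta)$ be the smallest sample size of a nonrandomized one-sided binomial test of $\theta_j^0$ against $\theta_j^1$ with errors at most $(a,\beta)$. The horizon of Wang and Boukai, written for general $d$, is

$$N^*=\min_j N_j(\alpha/d,\beta).$$

Let $f$ be the least concave majorant on $[0,1]$ of the points $(0,0)$, $(1,1)$ and $(\theta_j^0,\theta_j^1)$, $1\le j\le d$. Relabel the side effects so that the interior vertices of $f$, from left to right, are $(u_j,v_j)=(\theta_j^0,\theta_j^1)$ for $j=1,\dots,r$. Put $u_0=v_0=0$, $u_{r+1}=v_{r+1}=1$, and

$$p_i=u_i-u_{i-1},\qquad q_i=v_i-v_{i-1},\qquad \ell_i=q_i/p_i\qquad(1\le i\le r+1).$$

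Then $p$ and $q$ are probability vectors and $\ell_1>\dots>\ell_{r+1}>0$.

In the *hull experiment* one observes i.i.d. $Y_1,Y_2,\ldots\in\{1,\dots,r+1\}$ and tests $p$ against $q$. Let $\psi_{n,a}$ be its Neyman–Pearson test of size $a$ on $n$ observations, taken as a nondecreasing function of $\ell_{Y_1}\cdots\ell_{Y_n}$. Let $f_n(a)$ be the power of this test. Each $f_n$ is concave and nondecreasing, and $f_0(a)=a$. Also, $f_n(\alpha)\uparrow1$ as $n\to\infty$.

For $n\ge1$, define the vector $c(n,a)$ of conditional sizes by

$$c_i(n,a)=E_p(\psi_{n,a}\mid Y_1=i).$$

Given $Y_1=i$, the test $\psi_{n,a}$ is a test of size $c_i$ on $n-1$ observations, and it is nonincreasing in $i$. Therefore

$$1\ge c_1\ge\dots\ge c_{r+1}\ge0,\qquad \sum_i p_ic_i=a,\qquad \sum_i q_if_{n-1}(c_i)\ge f_n(a).\tag{1}$$

For any $c\in\mathbb R^{r+1}$ and $x\in\{0,1\}^d$, write

$$c[x]=c_{r+1}+\sum_{j=1}^r(c_j-c_{j+1})x_j.$$

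Summation by parts gives, for every law $P$,

$$\begin{aligned}E_P\,c[X]&=\sum_i p_ic_i+\sum_{j\le r}(c_j-c_{j+1})(\theta_j-\theta_j^0)\\&=\sum_i q_ic_i+\sum_{j\le r}(c_j-c_{j+1})(\theta_j-\theta_j^1).\end{aligned}\tag{2}$$

The proposed test $\mathrm T^\circ_N$ updates one number after each patient:

$$A_0=\alpha,\qquad A_n=c(N-n+1,A_{n-1})[X_n],\qquad 1\le n\le N.\tag{3}$$

By (1), $A_n$ stays in $[0,1]$, and the values $0$ and $1$ are absorbing. The decision rule is

$$\mathrm T^\circ_N:\quad\begin{cases}A_n=1: & \text{stop and reject }H_0;\\ A_n=0: & \text{stop and do not reject }H_0;\\ 0<A_n<1,\ n<N: & \text{continue};\\ 0<A_n<1,\ n=N: & \text{reject }H_0\text{ with probability }A_N.\end{cases}$$

**Theorem 1.** *For every $d$, every $\theta^0,\theta^1$ as above and every $N$, the following hold.*

*(i) The test $\mathrm T^\circ_N$ rejects with probability at most $\alpha$ on $\mathcal P_0$, and with probability exactly $\alpha$ whenever $\theta=\theta^0$. Its power is at least $f_N(\alpha)$ on $\mathcal P_1$.*

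*(ii) Any test of horizon $N$ that has level $\alpha$ at all laws with $\theta=\theta^0$ has power at most $f_N(\alpha)$ at some law with $\theta=\theta^1$.*

*(iii) The smallest horizon of an $(\alpha,\beta)$-test is exactly*

$$N^\circ=\min\{N:f_N(\alpha)\ge1-\beta\}.$$

*In particular, $N^\circ\le\min_jN_j(\alpha,\beta)\le N^*$.*

*Proof.* Since $0$ and $1$ are absorbing, the rejection probability of $\mathrm T_N^\circ$ is $E_PA_N$. Let $\mathcal F_n=\sigma(X_1,\dots,X_n)$ and $c=c(N-n+1,A_{n-1})$. For $P\in\mathcal P_0$, (1) and (2) give

$$E_P(A_n\mid\mathcal F_{n-1})\le\sum_ip_ic_i=A_{n-1},$$

with equality if $\theta=\theta^0$. This proves the statements on the Type I error.

For $P\in\mathcal P_1$, Lemma 1 with $g=f_{N-n}$, followed by (1), gives

$$E_P\big(f_{N-n}(A_n)\mid\mathcal F_{n-1}\big)\ge\sum_iq_if_{N-n}(c_i)\ge f_{N-n+1}(A_{n-1}).$$

Thus $f_{N-n}(A_n)$ is a submartingale, and $E_PA_N=E_Pf_0(A_N)\ge f_N(\alpha)$. This proves (i).

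By Lemma 2, one Markov kernel carries $p$ to a law with $\theta=\theta^0$ and $q$ to a law with $\theta=\theta^1$. Apply it independently to $Y_1,\dots,Y_N$ and run the given test on the output. The result is a level $\alpha$ test in the hull experiment, so its power is at most $f_N(\alpha)$. This proves (ii).

The formula in (iii) follows from (i) and (ii). The inequalities hold because each marginal test with errors at most $(\alpha,\beta)$ is an $(\alpha,\beta)$-test. $\square$

**Remark 1.** The proof of (i) uses only the conditional marginal rates given the past. The guarantees therefore persist if the dependence changes adaptively from patient to patient.

Part (ii) is not an effect of degenerate laws. Rejection probabilities at horizon $N$ are continuous in $P$, and every law with $\theta=\theta^0$ or $\theta=\theta^1$ is a limit of laws with the same rates and full support. Restricting to such laws leaves $N^\circ$ unchanged.

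**Remark 2.** The final randomization can be replaced by $k$ further observations of side effect 1. Order $\{0,1\}^k$ lexicographically, and reject on the largest upper segment whose probability under $\theta_1^0$ is at most $A_N$. Upper segments are increasing events. Hence the level is preserved, and the guaranteed power falls by at most $\max(\theta_1^0,1-\theta_1^0)^k$.

Theorem 1 also applies to general patient records, because the outcomes of tests on one record are themselves binary variables.

**Corollary 1.** *Let $\mathcal Q_0\ni Q_0$ and $\mathcal Q_1\ni Q_1$ be arbitrary classes of laws, with $Q_0\ne Q_1$ mutually absolutely continuous. Let $F(a)$ be the one-observation Neyman–Pearson power for $Q_0$ against $Q_1$. Suppose that for every $a\in(0,1)$ some one-observation test has level $a$ on $\mathcal Q_0$ and power at least $F(a)$ on $\mathcal Q_1$. Then, for $N$ i.i.d. observations, the supremum over level $\alpha$ tests of the worst-case power equals the Neyman–Pearson power for $Q_0^{\otimes N}$ against $Q_1^{\otimes N}$.*

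*Proof.* The upper bound is immediate. For the lower bound, apply Theorem 1 to the outcomes of the tests of levels $j/k$, $1\le j<k$. Here $\theta_j^0=j/k$ and $\theta_j^1=F(j/k)\in(j/k,1)$, and the hull is the polygon $F_k$ inscribed in $F$.

The likelihood ratio of this hull experiment has the same distributions as that of the uniform law against the density $F_k'$. The pair $(Q_0,Q_1)$ corresponds in the same way to $F'$. Since $F_k'\to F'$ in $L^1[0,1]$, the $N$-fold products converge in total variation, and so do the Neyman–Pearson powers. $\square$

## 3 On the ASN

A short horizon is only one aspect of early detection. We now allow arbitrary losses $W_0,W_1:\{0,\dots,N\}\times\{0,1\}\to\mathbb R$, incurred under $\mathcal P_0$ and $\mathcal P_1$ respectively.

**Theorem 2.** *For any real $b_0,b_1$, the following are equivalent.*

*(a) Some test of horizon $N$ satisfies $E_PW_k(M,D)\le b_k$ for all $P\in\mathcal P_k$ and $k=0,1$.*

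*(b) Some test of horizon $N$ in the hull experiment satisfies $E_pW_0(M,D)\le b_0$ and $E_qW_1(M,D)\le b_1$.*

*Proof.* Lemma 2 shows that (a) implies (b), as in Theorem 1(ii). We prove the converse by induction on $N$, for all losses at once. The case $N=0$ is trivial. The choice to stop at time $0$ does not depend on the data and can be copied. It therefore suffices to treat a hull test with $M\ge1$.

Let $\mathcal R$ be the set of risk pairs of hull tests of horizon $N-1$ for the shifted losses $W_k(\cdot+1,\cdot)$. It is the convex hull of finitely many points, one for each nonrandomized test. Let $J$ be its projection on the first axis, and put

$$g(a)=-\min\{b:(a',b)\in\mathcal R,\ a'\le a\},\qquad a\in J.$$

This function is continuous, concave and nondecreasing.

Given $Y_1=i$, the continuation of the hull test has a risk pair in $\mathcal R$. Call its first coordinate $a_i$. Then

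$$\sum_ip_ia_i\le b_0,\qquad -\sum_iq_ig(a_i)\le b_1.$$

By Lemma 3, both inequalities remain true when $(a_i)$ is replaced by some nonincreasing $c\in J^{r+1}$.

Observe $X_1$ and set $a=c[X_1]\in J$. By the induction hypothesis, some test of horizon $N-1$ has shifted risk at most $a$ on $\mathcal P_0$ and at most $-g(a)$ on $\mathcal P_1$. Apply it to $X_2,X_3,\dots$. By Lemma 1, the resulting risks are at most $\sum_ip_ic_i\le b_0$ on $\mathcal P_0$ and at most $-\sum_iq_ig(c_i)\le b_1$ on $\mathcal P_1$. $\square$

For example, take $W_0=D$ and $W_1=MD+(N+\kappa)(1-D)$ with $\kappa\ge0$. Then $E_PW_1$ is the ASN of a campaign that ends early only upon detection, plus $\kappa$ times the Type II error. Its minimax value among level $\alpha$ tests is exactly its optimal value for the simple pair $(p,q)$. The proof constructs an optimal rule, which carries one number from patient to patient for any $d$.

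## 4 Detection of a Subset of Side Effects

Theorem 1 retains the power requirement of Wang and Boukai, under which all rates are elevated. To protect against other patterns, let $\mathcal G$ be a nonempty family of nonempty subsets of $\{1,\dots,d\}$. We now require level $\alpha$ on $\mathcal P_0$ and

$$P(D=1)\ge1-\beta\quad\text{whenever, for some }G\in\mathcal G,\ \ \theta_j\ge\theta_j^1\text{ for all }j\in G.\tag{4}$$

When $\mathcal G$ consists of all singletons, any one elevated side effect must be detected. Let $N(\mathcal G)$ be the smallest horizon at which these requirements can be met.

Each $G$ has its own hull experiment $(p^G,q^G)$, with likelihood ratio $L_G$ on $N$ observations. Put $K_G=\sum_iq_i^G\log(q_i^G/p_i^G)$. Let $a_G(N)$ be the size of its Neyman–Pearson test of power $1-\beta$, and let $1/\lambda_G$ be the threshold of that test for $L_G$. Define

$$\sigma_N=\sum_{G\in\mathcal G}a_G(N),\qquad \bar N=\min\{N:\sigma_N\le\alpha\}.$$

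**Theorem 3.**

*(i) We have $N(\mathcal G)\le\bar N$.*

*(ii) For every pairwise disjoint subfamily $\mathcal G'\subseteq\mathcal G$, any test of horizon $N$ satisfying (4) has worst-case Type I error at least*

$$\sum_{G\in\mathcal G'}a_G(N)-\frac12\Big(\sum_{G\in\mathcal G'}\{a_G(N)+\beta\lambda_G\}\Big)^2.\tag{5}$$

*(iii) Suppose that the sets minimizing $K_G$ are pairwise disjoint, as they are for singletons. With the rates, $\mathcal G$ and $\beta$ fixed, all sufficiently small $\alpha$ satisfy*

$$\bar N-2\le N(\mathcal G)\le\bar N.$$

*Proof.* For (i), run the test of Theorem 1 on each $G$, with horizon $\bar N$ and level $a_G(\bar N)$. Reject as soon as one of these tests rejects. The union bound gives the level, and Theorem 1(i) gives (4).

For (ii), generate the blocks $G\in\mathcal G'$ from independent hull experiments through the kernels of Lemma 2. Generate the remaining coordinates independently at their null rates. Let $E_0$ denote expectation when every hull experiment is null. The given test becomes a test function $\varphi$ of the hull data, with $E_0(\varphi L_G)\ge1-\beta$ for each $G\in\mathcal G'$.

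Put $V_G=\lambda_GL_G$ and $y_G=\min(V_G,1)$. The form of the Neyman–Pearson test gives

$$E_0(V_G-1)_+=\lambda_G(1-\beta)-a_G(N),\qquad E_0y_G=a_G(N)+\beta\lambda_G.$$

The second Bonferroni inequality gives $\sum y_G-\sum_{\{G,G'\}}y_Gy_{G'}\le1-\prod(1-y_G)\le1$, where the second sum is over unordered pairs of distinct sets. Hence

$$\varphi\Big(\sum_GV_G-1\Big)\le\Big(\sum_GV_G-1\Big)_+\le\sum_G(V_G-1)_++\sum_{\{G,G'\}}y_Gy_{G'}.$$

Taking expectations and using independence shows that $E_0\varphi$ is at least (5).

For (iii), let $\mathcal G'$ consist of the minimizing sets. By Lemma 4, $\sigma_N$ decreases exponentially and the other sets contribute $o(\sigma_N)$ to it. The squared term in (5) is $O(N\sigma_N^2)=o(\sigma_N)$. Thus (5) equals $(1-o(1))\sigma_N$.

Now $\bar N\to\infty$ as $\alpha\to0$. The last assertion of Lemma 4 gives, for a fixed $\eta>0$,

$$\sigma_{\bar N-3}\ge\frac{\sigma_{\bar N-1}}{1-\eta}>\frac{\alpha}{1-\eta}.$$

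For small $\alpha$, therefore, (5) exceeds $\alpha$ at $N=\bar N-3$. $\square$

## 5 Asymptotic Properties

We return to $(\alpha,\beta)$-tests, fix $\alpha$ and $\beta$, and let $\theta^1=\theta^0+\delta h$ with all $h_j>0$ and $\delta\to0$. Let $H$ be the least concave majorant of $(0,0)$, $(1,0)$ and the points $(\theta_j^0,h_j)$.

Then $f(u)=u+\delta H(u)$, so $r$ and $p$ do not depend on $\delta$. If $s_1>\dots>s_{r+1}$ are the slopes of $H$, then $q_i=p_i(1+\delta s_i)$ and $\sum_ip_is_i=0$. Define

$$I=\sum_ip_is_i^2=\int_0^1H'(u)^2\,du,\qquad I_j=\frac{h_j^2}{\theta_j^0(1-\theta_j^0)},\qquad z_a=\Phi^{-1}(1-a).$$

**Theorem 4.** *As $\delta\to0$,*

$$\delta^2N^\circ\to\frac{(z_\alpha+z_\beta)^2}{I},\qquad \frac{N^\circ}{N^*}\to\Big(\frac{z_\alpha+z_\beta}{z_{\alpha/d}+z_\beta}\Big)^2\,\frac{\max_jI_j}{I}.$$

*Moreover, $1\le I/\max_jI_j\le d$. The lower bound is attained if and only if $r=1$, and the upper bound is the best possible.*

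*Proof.* If $\delta^2N\to x>0$, the Lindeberg central limit theorem shows that the hull log likelihood ratio converges to $\mathcal N(-xI/2,xI)$ under $p$ and to $\mathcal N(xI/2,xI)$ under $q$. Hence $f_N(\alpha)\to\Phi(\sqrt{xI}-z_\alpha)$, and monotonicity in $N$ gives the first limit. The same normal approximation gives $\delta^2N_j(a,\beta)\to(z_a+z_\beta)^2/I_j$, and hence the second limit.

Next,

$$h_j\le H(\theta_j^0)=\int_0^1H'(u)\big(\mathbf 1[u\le\theta_j^0]-\theta_j^0\big)\,du.$$

The Cauchy–Schwarz inequality gives $I_j\le I$, and equality forces $H'$ to take only two values. Conversely, if $r=1$, then $I=I_1$.

For the upper bound, put $w_j=s_j-s_{j+1}>0$. Then $H(u)=\sum_{j\le r}w_j\{\min(u,u_j)-uu_j\}$, and every summand is nonnegative. Thus $h_j\ge w_ju_j(1-u_j)$ for $j\le r$. Summation by parts gives

$$I=\sum_{j\le r}w_jh_j\le\sum_{j\le r}I_j.$$

For sharpness, take $\theta_j^0=\varepsilon^{d+1-j}$ and $h_j=\{\theta_j^0(1-\theta_j^0)\}^{1/2}$. These points lie on a strictly concave arc, so $r=d$, and every $I_j$ equals $1$. As $\varepsilon\to0$, $p_is_i^2\to1$ for each $i\le d$. Hence $I\to d$. $\square$

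Theorem 2 constrains one risk under each hypothesis. In the local framework, we can also fix both error probabilities and minimize both ASNs at once. Here $M$ is only required to be finite almost surely. Write

$$\mathrm{ASN}_k=\sup\{E_PM:\theta=\theta^k\},\qquad \mathrm{kl}(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}.$$

**Theorem 5.** *Every family of $(\alpha,\beta)$-tests satisfies*

$$\liminf_{\delta\to0}\delta^2\mathrm{ASN}_0\ge\frac{2\,\mathrm{kl}(\alpha,1-\beta)}{I},\qquad \liminf_{\delta\to0}\delta^2\mathrm{ASN}_1\ge\frac{2\,\mathrm{kl}(\beta,1-\alpha)}{I}.$$

*One family of $(\alpha,\beta)$-tests attains both bounds as limits.*

*Proof.* Wald's (1947) inequality states that any test of $p$ against $q$ with errors at most $(\alpha,\beta)$ satisfies

$$E_p(M)\,\mathrm{KL}(p\|q)\ge\mathrm{kl}(\alpha,1-\beta),\qquad E_q(M)\,\mathrm{KL}(q\|p)\ge\mathrm{kl}(\beta,1-\alpha).$$

Both Kullback–Leibler divergences equal $\delta^2I/2+O(\delta^3)$, so Lemma 2 gives the lower bounds.

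To attain them, we construct a score whose first two moments depend only on $\theta$. Let $s^2$ be the vector $(s_i^2)$. Lemma 1 with $g(y)=-y^2$ gives $s^2[x]\ge(s[x])^2$. With independent fair signs $\epsilon_n$, put

$$\xi_n=s[X_n]+\epsilon_n\big\{s^2[X_n]-(s[X_n])^2\big\}^{1/2},\qquad Z_n=\delta\xi_n-\delta^2I/2.$$

On $\mathcal P_0$, let $\Delta=\sum_{j\le r}(s_j-s_{j+1})(\theta_j^0-\theta_j)$, a sum of nonnegative terms. By (2), $E_P\xi_n=-\Delta$ and $E_P\xi_n^2=I+O(\Delta)$. For fixed $\gamma>0$, uniformly on $\mathcal P_0$, it follows that

$$E_Pe^{\gamma Z_n}=1-\gamma\delta\Delta\{1+O(\delta)\}+\tfrac12\gamma(\gamma-1)\delta^2I+O(\delta^3).\tag{6}$$

For small $\delta$, (6) is at most $1$ if $\gamma<1$. It is at least $1$ if $\gamma>1$ and $\theta=\theta^0$.

Fix $0<\alpha'<\alpha$ and $0<\beta'<\beta$, and put $b=\log\{(1-\beta')/\alpha'\}$ and $b'=\log\{(1-\alpha')/\beta'\}$. Stop when $Z_1+\dots+Z_n$ leaves $(-b',b)$, and reject at the upper boundary. The overshoot is $O(\delta)$, and $E_PM<\infty$ on $\mathcal P_0$ because the drift is negative.

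Optional stopping with $\gamma<1$ gives

$$\limsup_{\delta\to0}\ \sup_{\mathcal P_0}P(D=1)\le\frac{1-e^{-\gamma b'}}{e^{\gamma b}-e^{-\gamma b'}}.$$

The right side tends to $\alpha'$ as $\gamma\uparrow1$. Taking $\gamma\downarrow1$ gives the reverse bound at $\theta=\theta^0$. Thus $P(D=1)\to\alpha'$ uniformly over laws with $\theta=\theta^0$. For these laws, Wald's identity yields

$$\tfrac12\delta^2I\,E_PM\to(1-\alpha')b'-\alpha'b=\mathrm{kl}(\alpha',1-\beta').$$

On $\mathcal P_1$, the second line of (2) gives (6) for $-Z_n$, with $\Delta=\sum_{j\le r}(s_j-s_{j+1})(\theta_j-\theta_j^1)$. The same argument bounds the Type II error by $\beta'+o(1)$ and gives $\tfrac12\delta^2I\,\mathrm{ASN}_1\to\mathrm{kl}(\beta',1-\alpha')$.

The test is therefore an $(\alpha,\beta)$-test for all small $\delta$. Letting $(\alpha',\beta')\uparrow(\alpha,\beta)$ sufficiently slowly completes the proof. $\square$

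## 6 Two Examples

**Example 1.** This small case can be checked by hand. Let $\theta^0=(0.05,0.4)$, $\theta^1=(0.4,0.95)$, $N=2$ and $\alpha=0.0375$. Then

$$p=(0.05,0.35,0.6),\qquad q=(0.4,0.55,0.05).$$

The hull test rejects on $(1,1)$, $(1,2)$ and $(2,1)$, so $f_2(\alpha)=0.6$. The best level $\alpha$ tests using only one side effect have powers $0.337$ and $0.212$.

The recursion (3) gives $A_1=0.35X_{1,1}+0.05X_{1,2}$ and the following rule.

| Side effects of patient 1 | $A_1$ | Rejection probability |
|---|---|---|
| both | $0.40$ | $X_{2,2}$ |
| first only | $0.35$ | $(X_{2,1}+6X_{2,2})/7$ |
| second only | $0.05$ | $X_{2,1}$ |
| neither | $0$ | $0$, stopping at once |

No test whose decision depends only on the two marginal counts at time $N$, as that of Wang and Boukai does, attains this optimum. To see this, place $p$ and $q$ on the patterns $11,01,00$. An optimal test $\varphi$ must agree with the hull test on these patterns. If it depends only on the counts, then $\varphi(10,01)=\varphi(11,00)=0$, so $E_q\varphi(10,\cdot)\le0.45$.

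Under the alternative, remove mass $e$ from each of $11$ and $00$, and add $e$ to each of $10$ and $01$. The rates are unchanged. The derivative of the power at $e=0$ is at most $2(0.45+0.4-0.95)<0$, so the power falls below $0.6$.

The same perturbation, applied under both hypotheses, shows that for $N=1$ the only maximin tests at levels $0.05$ and $0.4$ are $X_{1,1}$ and $X_{1,2}$. Their rejection regions are not nested, so no single statistic is optimal at all levels.

**Example 2.** Take $d=2$, $\alpha=0.05$ and $\beta=0.1$. For the proportional shifts $h=\theta^0$ used by Wang and Boukai, $r=1$ and Theorem 4 gives $N^\circ/N^*\to0.815$.

Now take one rare and one common side effect, $\theta^0=(0.01,0.3)$, with shifts chosen so that $I_1=I_2=1$. Then $I=1.734$ and $N^\circ/N^*\to0.470$. The open-ended test of Theorem 5 has ASN asymptotic to $0.219N^*$ at $\theta^0$ and to $0.261N^*$ at $\theta^1$. By the law of large numbers, the test of Wang and Boukai has ASN asymptotic to $N^*$ at both points.

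## 7 Summary and Discussion

The correlation-free $(\alpha,\beta)$ guarantee requires a horizon of exactly $N^\circ$ patients, for any number of side effects. The recursion (3) attains it without estimating the dependence, and its size at $\theta^0$ is exactly $\alpha$ for every joint law. The same reduction to the hull experiment holds for arbitrary sequential losses.

The test $\mathrm T_N^\circ$ uses only the side effects at the vertices of the hull. By Theorem 1(ii), the others cannot improve the guaranteed power when all rates are elevated. If a side effect must be detected on its own, it should be included as a singleton in the family $\mathcal G$ of Section 4. For that problem, Theorem 3 gives bounds at every level and an answer within two patients at small levels. We have not determined $N(\mathcal G)$ exactly.

## 8 Technical Derivations

Lemmas 1 and 2 adapt the one-observation arguments of de Oliveira, Ishii and Lin (2026).

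**Lemma 1.** *Let $c_1\ge\dots\ge c_{r+1}$, let $g$ be concave on $[c_{r+1},c_1]$, and write $g(c)$ for the vector $(g(c_i))$. For every $x\in\{0,1\}^d$,*

$$c[x]\in[c_{r+1},c_1],\qquad g(c[x])\ge g(c)[x].$$

*Further, $E_P\,c[X]\le\sum_ip_ic_i$ on $\mathcal P_0$. If $g$ is also nondecreasing, then $E_P\,g(c[X])\ge\sum_iq_ig(c_i)$ on $\mathcal P_1$.*

*Proof.* Put $y_{r+1}=c_{r+1}$ and $y_j=y_{j+1}+(c_j-c_{j+1})x_j$. Then $c_{r+1}\le y_j\le c_j$ and $y_1=c[x]$. The increment of a concave function over an interval does not decrease when the interval moves left. Since $y_{j+1}\le c_{j+1}$,

$$g(y_j)-g(y_{j+1})\ge x_j\{g(c_j)-g(c_{j+1})\}.$$

Summing over $j$ proves the pointwise inequality. The bounds on expectations follow by applying (2) to $c$ and to $g(c)$. $\square$

**Lemma 2.** *There is a Markov kernel from $\{1,\dots,r+1\}$ to $\{0,1\}^d$ that carries $p$ to a law with $\theta=\theta^0$ and $q$ to a law with $\theta=\theta^1$.*

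*Proof.* Given $Y=i$, draw $U$ uniformly from $(u_{i-1},u_i]$. Under $p$, $U$ is uniform on $[0,1]$. Under $q$, its distribution function is $f$. For each $j\le d$, put

$$t_j=\frac{\theta_j^1-\theta_j^0}{f(\theta_j^0)-\theta_j^0}\in(0,1].$$

With probability $t_j$, let coordinate $j$ be $\mathbf 1[U\le\theta_j^0]$. Otherwise let it be an independent Bernoulli$(\theta_j^0)$ variable. Its mean is $\theta_j^0$ under $p$, and $t_jf(\theta_j^0)+(1-t_j)\theta_j^0=\theta_j^1$ under $q$. $\square$

**Lemma 3.** *Let $g$ be continuous, concave and nondecreasing on a compact interval $J$, and let $a\in J$. The maximum of $\sum_iq_ig(c_i)$ over $c\in J^{r+1}$ with $\sum_ip_ic_i=a$ is attained at a nonincreasing vector.*

*Proof.* Among the maximizers, choose one that minimizes $\sum_ip_ic_i^2$. Suppose that $c_i<c_{i+1}$, and replace both by their $p$-weighted mean $m$. Concavity and monotonicity give

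$$p_i\{g(m)-g(c_i)\}\ge p_{i+1}\{g(c_{i+1})-g(m)\}\ge0.$$

Since $\ell_i>\ell_{i+1}$, the objective does not decrease. The sum of squares strictly decreases, which is a contradiction. $\square$

**Lemma 4.** *Fix a hull experiment and $\beta\in(0,1)$, and let $K=\sum_iq_i\log\ell_i$. Let $a(N)$ and $1/\lambda_N$ be the size and threshold of its Neyman–Pearson test of power $1-\beta$. There are $\eta\in(0,1)$ and $C<\infty$ such that, for large $N$,*

$$\log\lambda_N=-NK+O(\sqrt N),\qquad \frac{\eta\lambda_N}{\sqrt N}\le a(N)\le\frac{C\lambda_N}{\sqrt N},\qquad a(N+2)\le(1-\eta)a(N).$$

*Proof.* All probabilities below are under $q$, and randomization is included in the sample space. Let $S_N=\sum_{n\le N}\log\ell_{Y_n}$, $t=-\log\lambda_N$ and $\omega=\log(\ell_1/\ell_{r+1})$. Since $t$ is a $\beta$-quantile of $S_N$, the central limit theorem shows that $(t-NK)/\sqrt N$ converges. This is the first assertion.

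By the Berry–Esseen theorem, the distribution function of $S_N$ is uniformly within $O(N^{-1/2})$ of its normal approximation. In particular, every interval of length $1$ has probability $O(N^{-1/2})$.

We claim that each half-open interval of length $\omega$ inside $[t-\omega,t+\omega]$ has probability at least $\eta_1/\sqrt N$, for some $\eta_1>0$. Consider the event

$$t+\omega-k\log\ell_1\le S_{N-k}\le t-\omega-k\log\ell_{r+1}.$$

This interval has length $(k-2)\omega$. For a sufficiently large fixed $k$, the Berry–Esseen theorem gives it probability at least $N^{-1/2}$ for all large $N$. On this event the progression

$$S_{N-k}+k\log\ell_{r+1}+m\omega,\qquad 0\le m\le k,$$

meets each of the intervals in the claim. Each of its points is the value of $S_N$ with conditional probability at least $\min(q_1,q_{r+1})^k$. The claim follows.

Let $R$ be the rejection event, so that $a(N)=E_q(e^{-S_N}\mathbf 1_R)$. Summing over unit intervals in $[t,\infty)$ gives the upper bound on $a(N)$. Restricting to $(t,t+\omega]$ gives the lower bound.

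For the last assertion, at least half the probability of $\{t-\omega/2\le S_N<t+\omega/2\}$ lies in $R$ or in $R^c$.

- In the first case, take $s=t+\omega/2$, $B_1=R\cap\{S_N\le s\}$ and $B_0=\{t-\omega\le S_N<t\}$.
- In the second case, take $s=t+\omega$, $B_1=\{t<S_N\le s\}$ and $B_0=R^c\cap\{S_N\ge t-\omega/2\}$.

In both cases $B_1\subseteq R$ and $B_0\subseteq R^c$, and each has probability at least $\eta_1/(2\sqrt N)$. Also, $S_N\le s$ on $B_1$ and $S_N\ge s-3\omega/2$ on $B_0$.

Take two more observations, and put

$$B_1'=B_1\cap\{Y_{N+1}=Y_{N+2}=r+1\},\qquad B_0'=B_0\cap\{Y_{N+1}=Y_{N+2}=1\}.$$

With $s'=s+2\log\ell_{r+1}\le t+\omega$, we have $S_{N+2}\le s'$ on $B_1'$ and $S_{N+2}\ge s'+\omega/2$ on $B_0'$. By randomization, choose a subevent of each with the same probability $\eta_2/\sqrt N$, for a fixed $\eta_2>0$, and reverse the decision on both.

The power is unchanged, while the size falls by at least

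$$\frac{\eta_2}{\sqrt N}\,e^{-s'}(1-e^{-\omega/2})\ge\eta_2e^{-\omega}(1-e^{-\omega/2})\frac{\lambda_N}{\sqrt N}.$$

By the upper bound on $a(N)$, this is at least a fixed positive fraction of $a(N)$. $\square$

## References

1. Bertschinger, N. and Rauh, J. (2014). The Blackwell relation defines no lattice. *IEEE International Symposium on Information Theory*.
2. Bharti, B., Pal, A. and Sulam, J. (2026). Global sequential testing for multi-stream auditing. arXiv:2602.21479.
3. Bryant, J. and Day, R. (1995). Incorporating toxicity considerations into the design of two-stage phase II clinical trials. *Biometrics* 51.
4. Conaway, M. R. and Petroni, G. R. (1995). Bivariate sequential designs for phase II trials. *Biometrics* 51.
5. de Oliveira, H., Ishii, Y. and Lin, X. (2026). Robust aggregation of correlated information. arXiv:2106.00088 (first version 2021).
6. Dubey, P. and Huo, X. (2026). Pooling sequential evidence across hypotheses: rate-optimal multiple testing at a fixed horizon. arXiv:2609.27465.
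7. Fauß, M., Zoubir, A. M. and Poor, H. V. (2020). Minimax optimal sequential hypothesis tests for Markov processes. *Annals of Statistics* 48. arXiv:1811.04286.
8. Fauß, M., Zoubir, A. M. and Poor, H. V. (2021). Minimax robust detection: classic results and recent advances. arXiv:2105.09836.
9. Gül, G. (2026). From asymptotic to finite-sample minimax robust hypothesis testing. arXiv:2602.19803.
10. Huber, P. J. and Strassen, V. (1973). Minimax tests and the Neyman–Pearson lemma for capacities. *Annals of Statistics* 1.
11. Liu, J. and Song, Y. (2026). Sequential multiple testing: a second-order asymptotic analysis. arXiv:2603.04685.
12. Müller, H.-H. and Schäfer, H. (2004). A general statistical principle for changing a design any time during the course of a trial. *Statistics in Medicine* 23.
13. Ristl, R., Xi, D., Glimm, E. and Posch, M. (2018). Optimal exact tests for multiple binary endpoints. *Computational Statistics & Data Analysis* 122. arXiv:1612.07561.
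14. Vera-Sigüenza, E. and Esposito, A. R. (2026). Finite sample bounds for composite hypothesis testing. arXiv:2608.28068.
15. Wald, A. (1947). *Sequential Analysis*. Wiley.
16. Wang, J. and Boukai, B. (2024a). Early detection of treatment's side effect: a sequential approach. arXiv:2401.13760.
17. Wang, J. and Boukai, B. (2024b). Optimal sequential procedure for early detection of multiple side effects. arXiv:2405.08759.
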